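# The Limits of Fixed-Structure Heuristics for Concave-Cost Production Planning with Remanufacturing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study heuristics for $T$-period production planning with remanufacturing that fix a library of admissible plan structures before seeing demands and returns, and then find the cheapest admissible plan. The flow-pattern heuristic of Yang, Golany, and Yu is one of them. For stationary nonnegative concave costs and zero starting and ending stocks, we show that its worst-case ratio lies between $T/2$ and $T$. We construct a library with ratio $O(T/\log T)$ that can be searched in polynomial time. Under the randomized exponential time hypothesis, no library of any size with ratio $o(T/\log T)$ can be searched in polynomial time. This lower bound uses a single stationary setup-linear cost vector for each $T$. Under the same hypothesis, for fixed rational $0\le\alpha<1$, ratio $O(T^\alpha)$ can be attained with search time $2^{O(T^{1-\alpha})}$ but not $2^{o(T^{1-\alpha})}$.

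**Keywords:** production planning; remanufacturing; worst-case analysis; lower bounds

## 1. INTRODUCTION

We consider a manufacturer who must meet known demands over $T$ periods and who receives known quantities of used items. Demand is met by production or by remanufacturing. Used items may also be discarded, and both used and new items may be stored. All costs are concave.

Yang, Golany, and Yu [15] observed that an extreme-point plan for this problem can be written as a word over 15 flow patterns, one pattern per period. They identified nine maximal sets of patterns that generate only polynomially many blocks of a given length, and designed an $O(T^4)$ heuristic that finds the best concatenation of such blocks. Because enlarging these sets produces exponentially many blocks, they called the heuristic "best practical." In most of their tests it came within 3% of the optimum.

Counting alone cannot show that the heuristic is best. Dynamic programming often searches exponentially large families in polynomial time, and a family need not be defined by a set of patterns. We therefore ask how accurate *any* structural restriction can be while remaining easy to search.

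The problem itself is NP-hard [4], also with stationary costs [15]. Hardness results for closely related lot-sizing models were obtained by van den Heuvel [13] and Retel Helmrich et al. [11]. Arulselvan, Akartunalı, and van den Heuvel [2] excluded a fully polynomial approximation scheme. Kilic and van den Heuvel [7] developed a class of polynomial-time heuristics that trade time for quality, and evaluated it numerically. Sim [12] bounded the cost of one particular policy under an assumption on the returns. For classical lot sizing, van den Heuvel and Wagelmans [14] proved a lower bound for a whole class of heuristics, namely on-line ones. We know of no such bound for structural restrictions in remanufacturing.

The work closest to ours in method comes from mechanism design, where exact optimization over a fixed family of solutions is called maximal-in-range [8]. The idea that an accurate family must contain a hard subproblem was used by Papadimitriou, Schapira, and Singer [9] and Buchfuhrer et al. [3]. For combinatorial auctions, Qiu and Weinberg [10] obtained a tight trade-off of the same shape as ours, and the time windows we use are analogous to the item bundles of Holzman et al. [5]. In auctions the feasible set is fixed and the objective varies. Our lower bound fixes the objective and varies the quantities, so a structure that is good for one instance may be infeasible for the next.

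Our ratios refer to stationary nonnegative concave costs and zero starting and ending stocks. We prove the following.

1. The heuristic of [15] has worst-case ratio between $T/2$ and $T$.
2. Under the randomized exponential time hypothesis, no structural restriction that is independent of demands and returns and can be searched in polynomial time has ratio $o(T/\log T)$. The proof uses setup-linear costs whose coefficients grow with $T$.
3. For every integer $1\le m\le T$, there is a restriction with ratio at most $54m$ that can be searched in time $2^{O(T/m)}T^{O(1)}$.

Hence, under that hypothesis, the approach of [15] can be improved by a logarithmic factor and by no more. We also classify the pattern sets containing the produce-and-dispose pattern by the complexity of searching them. Unless P = NP, there are sixteen maximal tractable sets of eleven patterns each, compared with the nine sets of five patterns obtained by counting.

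Section 2 introduces the model, and Section 3 analyzes the heuristic of [15]. Section 4 proves the lower bound, and Section 5 shows that it is attained. Section 6 classifies the pattern sets, and Section 7 concludes.

## 2. THE FORMULATION AND ITS SOLUTION STRUCTURE

### 2.1. The Network

In period $t$, the return quantity $B_t$ and the demand $D_t$ are nonnegative integers. A *plan* consists of nonnegative production $x_t$, remanufacturing $z_t$, disposal $v_t$, used stock $u_t$, and new stock $y_t$ satisfying

$$u_t=u_{t-1}+B_t-v_t-z_t,\qquad y_t=y_{t-1}+x_t+z_t-D_t\qquad(t=1,\dots,T),$$

with $u_0=y_0=u_T=y_T=0$. Its cost is

$$\sum_{t=1}^T\big(P(x_t)+R(z_t)+S(v_t)+W(u_t)+H(y_t)\big).$$

The five cost functions are nonnegative and concave on $[0,\infty)$ and vanish at 0. They are therefore nondecreasing. We write OPT for the minimum cost.

Plans are flows in a network with a root $O$, a *used row* $I_1,\dots,I_T$, and a *new row* $J_1,\dots,J_T$. The nodes in the two rows are the *ladder nodes*. Node $I_t$ has supply $B_t$, and $J_t$ has supply $-D_t$. We name the five kinds of arcs after their variables:

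$$x_t=(O,J_t),\quad z_t=(I_t,J_t),\quad v_t=(I_t,O),\quad u_t=(I_t,I_{t+1}),\quad y_t=(J_t,J_{t+1}).$$

The plans form a polytope with integer extreme points, each supported on a spanning tree. Trees, paths, and cycles ignore arc directions.

Reversing time and all arcs maps the model to itself. It exchanges $I$ with $J$, $B$ with $D$, $x$ with $v$, and $u$ with $y$. We call this the *mirror symmetry*.

### 2.2. Trees, Patterns, and Libraries

Root a spanning tree at $O$. The parent arc of $I_t$ is one of $z_t,u_{t-1},u_t,v_t$, written $z,\bar u,u,v$. The parent arc of $J_t$ is one of $x_t,y_{t-1},y_t,z_t$, written $x,\bar y,y,z$. The pair of symbols is the *flow pattern* of period $t$ [15]. Since $(zz)$ is impossible, there are 15 patterns.

The *branch* of a tree arc $e$ is the set $X$ of nodes that $e$ separates from $O$. Its *head* is the end of $e$ in $X$. A branch is connected by tree arcs, and $e$ is the only tree arc with exactly one end in it. The flow on $e$ is, up to sign, the total supply of $X$. Thus the tree determines all flows.

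A *gap* of $X$ in a row is an interval $[t_1,t_2]$ such that the nodes of that row in periods $t_1-1$ and $t_2+1$ belong to $X$ and those between them do not.

**PROPOSITION 1:** Let $[t_1,t_2]$ be a gap of a branch $X$ in the new row. Then $u_{t_1-1},\dots,u_{t_2}$ are tree arcs with both ends in $X$, and $x_t$ is a tree arc for some $t\in[t_1,t_2]$.

**PROOF:** The tree path from $J_{t_1-1}$ to $J_{t_2+1}$ stays in $X$, so it passes the gap along the used row. The tree path from $J_{t_1}$ to $O$ avoids $X$, since $J_{t_1}\notin X$. All ladder nodes surrounding the gap lie in $X$, so this path leaves the gap by a production arc. □

A *template* is any set of arcs. A plan *conforms* to it if all its positive flows lie on those arcs. A *library* $\mathcal L$ specifies an arbitrary family of templates for each $T$.

Let $c_{\mathcal L}$ be the least cost of a plan conforming to some template of $\mathcal L$, or $+\infty$ if there is none. When finite, it is attained by an integer plan, because each template defines a face of the polytope. The library has *ratio at most $\rho$* at horizon $T$, where $\rho\ge1$, if $c_{\mathcal L}\le\rho\cdot\mathrm{OPT}$ for all $T$-period instances.

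An algorithm *searches* $\mathcal L$ if it returns a plan of cost at most $c_{\mathcal L}$. The returned plan need not conform to a template, so this definition allows improvement steps. In Section 4 the algorithm may also be randomized, with success probability at least $2/3$.

### 2.3. Linear Costs

We call linear cost coefficients *prices*. Given prices $c$ and a spanning tree, let $\pi$ be the node potentials with $\pi(O)=0$ for which the *reduced price* $c_a+\pi(\nu)-\pi(\nu')$ of $a=(\nu,\nu')$ vanishes on tree arcs. The reduced price of any other arc is the signed price of the cycle it closes with the tree [1].

**PROPOSITION 2:** For any prices and any $(B,D)$, there is a spanning tree such that:

1. all reduced prices are nonnegative, and the tree determines an optimal plan for $(B,D)$;
2. for some strictly positive real data $(B',D')$, the tree determines an optimal plan that is positive on every tree arc.

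In particular, some tree arc enters each $J_t$ and some tree arc leaves each $I_t$.

**PROOF:** Approach $(B,D)$ by a sequence of positive data in which no nonempty set of ladder nodes has total supply zero. For each term take an optimal extreme point. All its tree flows are positive, so its reduced prices are nonnegative. Some tree occurs infinitely often. By continuity it is feasible for $(B,D)$, and it is optimal because reduced prices do not depend on the data. □

**PROPOSITION 3:** Suppose that, in periods $t_1,\dots,t_2$, each of production, remanufacturing, and disposal has a constant price. Suppose also that $u_t$ and $y_t$ have prices $w$ and $h$ for $t_1\le t<t_2$, with $0<w<h$. Then every optimal plan satisfies the following for $t_1\le t<t_2$:

1. $y_t\le y_{t_1-1}$;
2. if $u_t>0$, then $v_{t+1}=0$;
3. if $t<t'\le t_2$ and $x_t,u_t,\dots,u_{t'-1}>0$, then $z_{t'}=0$.

If instead $0<h<w$, the mirror statements hold. In particular, $u_t\le u_{t_2}$.

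**PROOF:** If $y_t>0$, postponing some production from $t$ to $t+1$ saves $h$ per unit, and postponing remanufacturing saves $h-w$. Hence $x_t=z_t=0$ whenever $y_t>0$. This gives $y_t\le y_{t-1}$ in all cases, and part 1 follows. If part 2 failed, disposing one period earlier would save $w$ per unit. If part 3 failed, replacing production by remanufacturing at $t$, and doing the reverse at $t'$, would save $(t'-t)w$ per unit. □

## 3. THE WORST CASE OF THE FLOW-PATTERN HEURISTIC

The heuristic of [15] finds the cheapest plan in a library of spanning trees. The words of these trees are concatenations of blocks from a fixed list. We need two facts about the list in [15, Section 5.2].

- It uses only $(ux),(uz),(zy),(zx),(vx),(vz),(\bar uz),(z\bar y),(v\bar y)$. Each of these patterns contains $x$, $z$, or $v$.
- It includes $(vx)$ and, for all $k\ge0$, the blocks $(uz)^k(zx)$, $(vz)(\bar uz)^k$, $(zy)^k(zx)$, and $(vz)(z\bar y)^k$. For $k\geq1$ these belong to Types 10, 12, 22, and 24.

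**THEOREM 1:** The worst-case ratio of this heuristic is at least $T/2$ and at most $T$.

**PROOF:** For the lower bound, let $B_t=D_t=1$ for all $t$. Put $P(\xi)=S(\xi)=\mathbf 1(\xi>0)$, $R(\xi)=T\cdot\mathbf 1(\xi>0)$, and $W=H=0$. Producing once at the start and disposing once at the end costs 2.

A plan that remanufactures costs at least $T$. In a plan that does not, positive flows connect every node to $O$, so all arcs of its tree carry flow. By the first fact, a plan of this kind in the library produces or disposes in every period. It too costs at least $T$.

For the upper bound, fix an optimal plan. Consider one kind of arc, with cost function $F$ and total flow $q$ in that plan. If $q>0$, let $\alpha+\beta\xi$ be a supporting line of $F$ at $q/T$. If $q=0$, let $\alpha=0$ and $\beta=F(1)$. In both cases $\alpha,\beta\ge0$, and $F(\xi)\le\alpha+\beta\xi$ for all integers $\xi\ge0$. Moreover,

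$$T\alpha+\beta q=T\,F(q/T).$$

This is at most $T$ times what the optimal plan pays for this kind of arc, since one such arc carries at least $q/T$. Summing over the five kinds shows that every integer plan that is optimal for the stationary prices $\beta$ has true cost at most $T\cdot\mathrm{OPT}$.

It remains to find such a plan in the library. Perturb the holding prices $w,h$ to make them positive and distinct. If the perturbation is small, every optimal extreme point remains optimal for $\beta$. Take the tree of Proposition 2, and examine it under the positive data $(B',D')$.

Suppose $w<h$. Proposition 3 gives $y\equiv0$. Split the horizon into blocks wherever $u_t=0$. A one-period block is $(zx)$, $(vx)$, or $(vz)$. In a longer block $[t_1,t_2]$, disposal can occur only at $t_1$, so $z_{t_2}>0$. Production can then occur only at $t_2$, so all $z_t$ in the block are positive. The block is therefore joined to $O$ by exactly one of $v_{t_1}$ and $x_{t_2}$, and its word is $(vz)(\bar uz)^k$ or $(uz)^k(zx)$.

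If $h<w$, we obtain the mirror words $(zy)^k(zx)$ and $(vz)(z\bar y)^k$. All these blocks are on the list. □

## 4. COMPLEXITY OF ACCURATE LIBRARIES

Throughout this section the costs are

$$P(x)=\mathbf 1(x>0)+x,\qquad R(z)=T\cdot\mathbf 1(z>0),\qquad H(y)=T^2y,\qquad W=S=0.\tag{1}$$

Both accuracy and searchability are required only for these costs. The results thus also apply to libraries chosen with knowledge of the cost functions.

### 4.1. The Templates That Accuracy Requires

**PROPOSITION 4:** Let $n\ge3$ and $6\rho n\le T$. Suppose $\mathcal L$ has ratio at most $\rho$ at horizon $T$ under (1). For every $A\subseteq\{1,\dots,T-1\}$ with $|A|\le n$, there is a set of periods $Z(A)\supseteq A\cup\{T\}$ with $|Z(A)|\le2\rho n$ such that a single template contains

- all arcs $u_t$,
- the arcs $z_t$ for $t\in Z(A)$, and
- the arcs $x_t$ for $t\notin Z(A)$.

**PROOF:** Let $D_t=T^2$ on $A\cup\{T\}$ and $D_t=1$ elsewhere. Let $B_1=(|A|+1)T^2$, with no later returns. Remanufacturing for the large demands and producing for the others costs at most $(n+1)T+2T\le2nT$. Hence some integer plan conforming to a template costs at most $2\rho nT<T^2$.

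This plan has $y\equiv0$ and $x_t<T^2$ for all $t$. Let $Z(A)$ be its set of remanufacturing periods. Then $Z(A)$ contains $A\cup\{T\}$ and has at most $2\rho n$ members. Outside $Z(A)$ we have $x_t=D_t>0$. Finally, $z_T>0$ and all returns arrive in period 1, so $u_t>0$ for all $t<T$. □

This already limits heuristics that enumerate blocks, without any complexity assumption.

**COROLLARY 1:** Suppose a library consists of spanning trees formed by concatenating blocks from a list that has polynomially many blocks of each length. Then its ratio under (1) is $\Omega(T/\log T)$.

**PROOF:** Let the ratio be $\rho$, and put $n=\lfloor T/(6\rho)\rfloor$. We may assume $n\ge3$. The tree that Proposition 4 supplies for an $n$-element set $A$ contains all $u_t$, so it is a single block of length $T$. It contains both $x_t$ and $z_t$ for at most one $t$, as two such periods would close a cycle. Thus it has at most $2\rho n$ remanufacturing arcs other than $z_T$. The number of blocks of length $T$ is consequently at least

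$$\binom{T-1}{n}\Big/\binom{\lfloor2\rho n\rfloor}{n}\ge\Big(\frac{T-1}{2\rho n}\Big)^n\ge2^n.$$

Hence $n=O(\log T)$. □

### 4.2. The Reduction

For general libraries we place the items of a SUBSET SUM instance in random periods. The template associated with the periods of a solution then has a good chance of allowing production in the periods of all the other items. The reduction needs no description of the library.

**PROPOSITION 5:** Under the hypotheses of Proposition 4, SUBSET SUM with $n$ items can be decided with bounded one-sided error by $O(n\,2^{6\rho n^2/T})$ calls to an algorithm that searches $\mathcal L$ under (1). Each call has horizon $T$ and input length polynomial in $T$ and the length of the SUBSET SUM instance.

**PROOF:** Let $a_1,\dots,a_n$ and the target $b$ be positive integers. For each $j=1,\dots,n$ we test whether exactly $j$ items sum to $b$.

Put $N=1+\sum_i a_i$. Draw distinct periods $t_1,\dots,t_n$ uniformly at random from $\{1,\dots,T-1\}$, and set

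$$D_{t_i}=T^2(N+a_i),\qquad B_1=T^2(jN+b).$$

All other demands and returns are zero. We accept if the algorithm returns a plan of cost at most

$$K=\sum_tD_t-B_1+jT+n-j.$$

*Acceptance implies a solution.* If $\mathrm{OPT}\le K$, take an integer optimal plan, with $n_x$ production setups and $n_z$ remanufacturing setups. Since $\sum x_t=\sum D_t-B_1+\sum v_t$, we have

$$n_x+Tn_z+T^2\sum_ty_t+\sum_tv_t\le jT+n-j<(j+1)T\le T^2.\tag{2}$$

Thus $y\equiv0$, $n_z\le j$, and $\sum v_t<T^2$. In particular, $x_t+z_t=D_t$ for all $t$. For $E=\{i:z_{t_i}>0\}$, it follows that

$$\sum_{i\in E}D_{t_i}\ge\sum_tz_t>B_1-T^2.$$

The first sum and $B_1$ are multiples of $T^2$, so

$$\sum_{i\in E}(N+a_i)\ge jN+b.\tag{3}$$

By the choice of $N$, this forces $|E|=n_z=j$. Now (2) gives $n_x\le n-j$. The $n-j$ demands outside $E$ need all of these production setups, so $z_{t_i}=D_{t_i}$ for $i\in E$. Hence $\sum_{i\in E}D_{t_i}\le B_1$, and (3) holds with equality. Therefore $\sum_{i\in E}a_i=b$.

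*A solution is accepted often enough.* Fix a solution $E$ with $|E|=j$. Condition on the periods $t_i$ for $i\in E$, and call their set $A$. Consider the plan that remanufactures for these demands and produces for the others. It costs exactly $K$, and it conforms to the template of Proposition 4 whenever $t_i\notin Z(A)$ for all $i\notin E$.

Draw these remaining periods one at a time. At each draw, at least $T-|Z(A)|-n\ge T-3\rho n$ unused periods lie outside $Z(A)$. All draws therefore avoid $Z(A)$ with probability at least

$$\Big(1-\frac{3\rho n}{T}\Big)^n\ge2^{-6\rho n^2/T}.$$

Here we used $1-\delta\ge4^{-\delta}$ for $0\le\delta\le1/2$. Repeating the experiment $O(2^{6\rho n^2/T})$ times for each $j$ completes the test. □

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm solves 3-SAT with $n$ variables in time $O(2^{\delta n})$. By the sparsification lemma [6] and the standard reduction from 3-SAT, it implies the same statement for SUBSET SUM with $n$ items of $O(n)$ bits each.

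**THEOREM 2:** The following hold even when attention is restricted to the costs (1).

1. Unless NP = RP, no library that can be searched in polynomial time has ratio $O(T^{1-\varepsilon})$ for a fixed $\varepsilon>0$.
2. Under rETH, no library that can be searched in polynomial time has ratio $o(T/\log T)$.
3. Under rETH, for fixed rational $0\le\alpha<1$, no library with ratio $O(T^\alpha)$ can be searched in time $2^{o(T^{1-\alpha})}$ times a polynomial in the input length.

**PROOF:** We apply Proposition 5 for large $n$.

For part 1, choose $T$ to be a sufficiently large fixed power of $n$, so that $6\rho n^2\le T$. Then $O(n)$ polynomial-time calls decide SUBSET SUM.

For part 2, fix a small rational $\varepsilon>0$ and take $T=\lceil2^{\varepsilon n}\rceil$. Then $\rho n/T\to0$, so $2^{\varepsilon n}$ calls suffice. Each takes time polynomial in $2^{\varepsilon n}$, with degree independent of $\varepsilon$. For small enough $\varepsilon$ this contradicts rETH.

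For part 3, suppose $\rho\le CT^\alpha$ and take $T=\lceil(n/\varepsilon)^{1/(1-\alpha)}\rceil$. Then $\rho n/T\le C\varepsilon$. For small $\varepsilon$ we make $O(n2^{6C\varepsilon n})$ calls of duration $2^{o(n)}$ each, again contradicting rETH. □

The obstacle lies in fixing the structure in advance, for the instances themselves are easy to approximate.

**PROPOSITION 6:** Under (1) with $T\ge2$, a plan of cost at most $2\,\mathrm{OPT}$ can be found in $O(T^2)$ arithmetic operations.

**PROOF:** In an integer plan, postpone the production or remanufacturing of each item to its delivery period. This adds at most $T+1\le T^2$ in setup costs for each $t$ with $y_t\ge1$, and removes the holding cost. We may therefore require $y\equiv0$.

The cost of such an integer plan lies between $Tn_z+\sum_t(D_t-z_t)$ and twice this quantity, so it suffices to minimize this quantity. Let $G(t,j)$ be the largest amount that can be remanufactured through period $t$ with at most $j$ setups and $z_\tau\le D_\tau$ for all $\tau$. Then $G(0,j)=G(t,0)=0$ and

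$$G(t,j)=\max\Big\{G(t-1,j),\ \min\Big\{\sum_{\tau\le t}B_\tau,\ G(t-1,j-1)+D_t\Big\}\Big\}.$$

Choose $j$ to minimize $Tj-G(T,j)$. Produce for the remaining demand and dispose of the remaining returns. □

## 5. A LIBRARY THAT MEETS THE LOWER BOUND

### 5.1. The Library and Its Search

Fix an integer $1\le m\le T$. Divide the horizon into $k=\lceil T/m\rceil$ *windows* of at most $m$ consecutive periods. An inventory arc joining two windows is a *link*. Every other arc is an *inner arc* of exactly one window.

A set $X$ of ladder nodes *cuts* an arc if it contains exactly one of its ends. Call $X$ *coarse* if it cuts at most six inner inventory arcs in each row, counted over the whole horizon. It may cut any number of links. Let $\mathcal L^m$ consist of the spanning trees all of whose branches are coarse.

**PROPOSITION 7:** A cheapest plan in $\mathcal L^m$ can be found with $2^{O(T/m)}T^{O(1)}$ arithmetic operations and cost evaluations. This remains true with time-varying costs, and with the trees restricted to any prescribed set of patterns.

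**PROOF:** In each row, $X$ is determined by its cut arcs and by whether it contains the first node. Hence there are at most $(2^kT^6)^2$ coarse sets. Write $\chi_X$ for the incidence vector of $X$.

Let each ladder node name one incident arc. Give each arc a label that is either $0$ or $\pm\chi_X$ for a coarse $X$. Impose two conditions:

- every unnamed arc has label $0$;
- at each ladder node $\nu$, the sum of outgoing labels minus the sum of incoming labels is $\chi_{\{\nu\}}$.

If a component $Y$ of the graph of named arcs missed $O$, summing over $Y$ would give $0=\chi_Y$. So the at most $2T$ named arcs connect all $2T+1$ nodes, and they form a spanning tree. The nodes name distinct arcs, and induction from the leaves shows that each names its parent arc. Summing over a branch $X$ shows that its arc has label $\pm\chi_X$. Thus the tree belongs to $\mathcal L^m$. Conversely, every tree of $\mathcal L^m$ gives such names and labels.

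The flow on an arc is the inner product of its label with the supply vector, and we require it to be nonnegative. Let the state of period $t$ consist of its two names and the labels of $x_t,z_t,v_t,u_t,y_t$. Every condition, including a restriction on patterns, involves at most two consecutive states. Costs add over states. The problem is therefore a shortest path problem with $T$ layers of $2^{O(k)}T^{O(1)}$ states. □

### 5.2. An Auxiliary Linear Problem

We now exhibit a good tree in $\mathcal L^m$. We linearize the costs in each window and then move almost all holding costs onto the links. This discourages branches from cutting inner arcs. The construction is used only in the analysis.

Assume for now that all five cost functions are positive on $(0,\infty)$. Let $f^*$ be an integer optimal plan.

Fix a window $Q$ and a kind of arc, with cost function $F$. Let $q$ be the largest flow of $f^*$ on an arc of this kind having an end in $Q$, or 0 if there is no such arc. Put $\beta=F(q')/q'$, where $q'=\max\{q,1\}$. Concavity and monotonicity give

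$$F(\xi)\le F(q)+\beta\xi\quad(\xi=0,1,2,\dots),\qquad\beta\xi\le F(\xi)\quad(0\le\xi\le q).\tag{4}$$

Denote these slopes for $x,z,v,u,y$ by $p_Q,r_Q,s_Q,w_Q,h_Q$, and set

$$\mu_Q=\min\{w_Q,h_Q\}>0,\qquad\gamma_Q=p_Q+s_Q-r_Q.$$

Call a row attaining $\mu_Q$ the *cheap* row of $Q$, and the other row *dear*.

Define two nonnegative vectors on the arcs.

- The vector $c$ equals $p_Q,r_Q,s_Q$ on the $x,z,v$ arcs of $Q$. On inner inventory arcs of $Q$ it equals $\mu_Q$ in the cheap row and $2\mu_Q$ in the dear row. It vanishes on links.
- The vector $\lambda$ vanishes on inner arcs. On a link between $Q$ and $Q'$ it equals $w_Q+w_{Q'}$ in the used row and $h_Q+h_{Q'}$ in the new row.

Such a link $a$ has $\lambda_a\ge\mu_Q+\mu_{Q'}$. By (4),

$$(c+\lambda)\cdot f^*\le2\,\mathrm{OPT}.\tag{5}$$

For $0<\varepsilon<1$, define the auxiliary prices $\hat c$ as follows.

| Arc $a$ | Price $\hat c_a$ |
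|---|---|
| production or disposal | $c_a$ |
| inner inventory arc | $\varepsilon c_a$ |
| remanufacturing in $Q$, if $\lvert\gamma_Q\rvert>3m\mu_Q$ | $r_Q$ |
| remanufacturing in $Q$, if $\lvert\gamma_Q\rvert\le3m\mu_Q$ | $r_Q+(1-\varepsilon)\gamma_Q$ |
| link | a number in $[13m\lambda_a,\,14m\lambda_a]$ |

We identify an oriented simple cycle $C$ with its signed incidence vector. First choose the link prices so that, at $\varepsilon=0$, every simple cycle containing a link has nonzero price. This excludes only finitely many hyperplanes. Then choose $\varepsilon>0$ so small that

$$|\hat c\cdot C|>2\varepsilon\max_Q\mu_Q\quad\text{for every simple cycle $C$ containing a link.}\tag{6}$$

A simple cycle remains connected when $O$ is deleted from it. Hence a cycle without links consists of inner arcs of one window, while a cycle with a link has a link adjacent to every window that it visits.

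Let $\mathcal T$ be the tree supplied by Proposition 2 for $\hat c$, and let $f$ be its plan.

**PROPOSITION 8:** The true cost of $f$ is at most $54m\cdot\mathrm{OPT}$.

**PROOF:** We first show that

$$\mathrm{cost}(f)\le2m\,\mathrm{OPT}+(c+m\lambda)\cdot f.\tag{7}$$

Assign each arc with index $t$ to the window containing $t$, and apply the first inequality of (4). Each window receives at most $m$ arcs of each kind. Each nonzero term $F(q)$ is the cost of an arc under $f^*$, and an arc has ends in at most two windows. The constant terms therefore total at most $2m\,\mathrm{OPT}$.

The linear terms of the $x,z,v$ arcs and of the inner arcs of cheap rows total at most $c\cdot f$. Proposition 3 applies to $\hat c$ in each window. It bounds the flow on every inner arc of the dear row by the flow on one adjacent link of that row, or by zero at an end of the horizon. Charge these at most $m-1$ arcs to that link. Including its own linear term, a link $a$ is charged at most $m\lambda_af_a$. This proves (7).

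By flow decomposition [1], $f^*-f$ is a nonnegative combination of oriented simple cycles whose signs agree with $f^*-f$ on every arc they use. Each such cycle $C$ is a feasible direction at $f$, so $\hat c\cdot C\ge0$. We claim that

$$0\le c\cdot C+26m\,\lambda\cdot C^+-m\,\lambda\cdot C^-,\tag{8}$$

where $C^+$ and $C^-$ are the positive and negative parts of $C$.

For a given window, let $\theta_x,\theta_z,\theta_v$ be the signed numbers of its $x,z,v$ arcs on $C$. The cycle enters and leaves $O$ at most once, so $|\theta_x|\le1$.

*Case 1: $C$ has no link.* It lies in one window $Q$. Conservation over each row gives $\theta_x=\theta_v=-\theta_z$. Thus

$$c\cdot C=\theta_x\gamma_Q+\kappa,$$

where the inventory contribution $\kappa$ satisfies $|\kappa|\le3m\mu_Q$. If $\theta_x=0$ or $|\gamma_Q|\le3m\mu_Q$, then $\hat c\cdot C=\varepsilon\,c\cdot C$. Otherwise $\hat c\cdot C=\theta_x\gamma_Q+\varepsilon\kappa$, and both prices have the sign of $\theta_x\gamma_Q$. In either case $c\cdot C\ge0$, which is (8).

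*Case 2: $C$ has a link.* In a window $Q$ visited by $C$, conservation over the new row gives $|\theta_z|\le|\theta_x|+2\le3$. The inner arcs of $Q$ therefore contribute at most

$$3m\mu_Q+3\cdot3m\mu_Q=12m\mu_Q$$

to $(\hat c-c)\cdot C$. Every visited window is adjacent to a link of $C$, so these contributions total at most $12m\,\lambda\cdot(C^++C^-)$. The links contribute at most $14m\,\lambda\cdot C^+-13m\,\lambda\cdot C^-$. Together with $\hat c\cdot C\ge0$, this gives (8).

Summing (8) with the weights of the decomposition yields

$$c\cdot f+m\,\lambda\cdot(f-f^*)^+\le c\cdot f^*+26m\,\lambda\cdot(f^*-f)^+.$$

Add $m\,\lambda\cdot\min\{f,f^*\}$ to both sides, the minimum being taken arc by arc. By (5),

$$(c+m\lambda)\cdot f\le(c+26m\lambda)\cdot f^*\le52m\,\mathrm{OPT}.$$

The result now follows from (7). □

**PROPOSITION 9:** The tree $\mathcal T$ belongs to $\mathcal L^m$.

**PROOF:** Let $X$ be the branch of a tree arc $e$. In a window $Q$, write $p,\hat r,\hat w,\hat h$ for the auxiliary prices of its inner $x,z,u,y$ arcs. Then $0<\hat w,\hat h\le2\varepsilon\mu_Q$. Nonnegativity of the reduced prices gives

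$$\pi(J_t)\le p,\qquad\pi(J_t)\le\pi(I_t)+\hat r\qquad(t\in Q),\tag{9}$$

with equality when $x_t$, respectively $z_t$, is a tree arc.

*Step 1: Within a window, $X$ meets each row in at most two intervals.* By mirror symmetry it suffices to treat the new row. Suppose that $X$ meets it in three or more intervals within $Q$. Take two consecutive gaps between these intervals, the first being $[t_1,t_2]$. By Proposition 1, some $x_t$ with $t\in[t_1,t_2]$ is a tree arc, and so are $u_t,\dots,u_{t_2}$.

The interval of $X$ between the two gaps is joined to the rest of $X$ by a tree arc $z_\tau$ with both ends in $X$. Take the least such $\tau$. For $t_2<\sigma<\tau$, consider the nodes of $X$ that lie in periods up to $t_2$ or among $I_{t_2+1},\dots,I_\sigma$. The only tree arc that can join them to the rest of $X$ is $u_\sigma$. Hence all of $u_t,\dots,u_{\tau-1}$ are tree arcs. It follows that

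$$\pi(J_\tau)=\pi(I_t)+(\tau-t)\hat w+\hat r>\pi(I_t)+\hat r\ge\pi(J_t)=p,$$

contradicting (9).

*Step 2: In windows of which $e$ is not an inner arc, $X$ cuts a total of at most two inner arcs per row.* Again we treat the new row. Let $X$ cut an inner arc $y_t$ of such a window $Q$. Since $y_t\ne e$, it is not a tree arc, and the cycle it closes with $\mathcal T$ contains $e$. This cycle does not consist of inner arcs of $Q$, so it contains a link. By (6), the nonnegative reduced price of $y_t$ exceeds $\hat h$. In other words,

$$\pi(J_{t+1})<\pi(J_t).\tag{10}$$

By Proposition 2, some tree arc enters $J_{t+1}$. By (9) and (10) it is not $x_{t+1}$, so it is $z_{t+1}$. If $u_t$ were a tree arc, we would have

$$\pi(J_{t+1})=\pi(I_t)+\hat w+\hat r>\pi(J_t),$$

contradicting (10). Thus neither $u_t$ nor $y_t$ is a tree arc. Since $X$ is connected, either $t$ is its last period or $t+1$ is its first. At most two values of $t$ qualify.

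The arc $e$ is an inner arc of at most one window. By Step 1, $X$ cuts at most four inner arcs per row there. With Step 2, the total is at most six per row. □

**THEOREM 3:** For stationary nonnegative concave costs and zero starting and ending stocks, $\mathcal L^m$ has ratio at most $54m$. It can be searched with $2^{O(T/m)}T^{O(1)}$ arithmetic operations and cost evaluations.

**PROOF:** Add $\eta\xi$ to each cost function $F(\xi)$, where $\eta>0$. Propositions 8 and 9 give the ratio for these costs. The library is finite and does not depend on $\eta$, so we may let $\eta\to0$. Proposition 7 gives the running time. □

For $T\geq2$, the choice $m=\lceil T/\log_2T\rceil$ gives ratio $O(T/\log T)$ in polynomial time. The choice $m=\lceil T^\alpha\rceil$ gives ratio $O(T^\alpha)$ with $2^{O(T^{1-\alpha})}$ operations. Parts 2 and 3 of Theorem 2 are therefore tight.

## 6. THE TRACTABLE PATTERN SETS

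We return to libraries defined by patterns. For a set $\Pi$ of patterns, let $\mathcal L(\Pi)$ consist of all spanning trees whose patterns lie in $\Pi$. We assume $(vx)\in\Pi$, which guarantees that the library contains a feasible plan for every instance. Call the following four pairs *critical*:

$$\{(ux),(uz)\},\qquad\{(\bar ux),(\bar uz)\},\qquad\{(v\bar y),(z\bar y)\},\qquad\{(vy),(zy)\}.$$

The last two are the mirror images of the first two.

**THEOREM 4:** Let $(vx)\in\Pi$. If $\Pi$ contains no critical pair, then $\mathcal L(\Pi)$ can be searched in polynomial time, even with time-varying concave costs. Otherwise searching it is NP-hard, even with stationary setup-linear costs.

**PROOF:** Let $X$ be a branch with its head in period $t_0$. Suppose it has a gap $[t_1,t_2]$ in the new row with $t_2<t_0$. By Proposition 1, some $J_t$ in the gap has parent arc $x_t$. Since $I_t$ is the only node of $X$ in that period, its path to the head begins with $u_t$. So period $t$ has pattern $(ux)$.

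The path from $J_{t_1-1}$ to the head passes through $I_{t_1}$. The last remanufacturing arc $z_\tau$ before that point is traversed from $J_\tau$ to $I_\tau$ and is followed by $u_\tau$. So period $\tau$ has pattern $(uz)$.

In the same way, a gap lying after $t_0$ produces both $(\bar ux)$ and $(\bar uz)$. Gaps in the used row produce the mirror pairs. If $\Pi$ has no critical pair, every gap therefore contains $t_0$. Each branch then has at most one gap per row and cuts at most four inventory arcs per row. Thus $\mathcal L(\Pi)\subseteq\mathcal L^m$ for $m=T$, and Proposition 7 applies.

For hardness we adapt the reduction in [15, Theorem 1]. By mirror symmetry it suffices to treat the first two pairs. Given a SUBSET SUM instance $a_1,\dots,a_n,b$, take $T=n+2$, $B_1=b$, and $D_{i+1}=a_i$, with all other quantities zero. Let

$$P(\xi)=R(\xi)=\mathbf 1(\xi>0),\qquad H(\xi)=S(\xi)=(n+1)\xi,\qquad W=0.$$

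An integer plan of cost at most $n$ has no disposal, no new stock, and exactly one setup for each positive demand. The demands it meets by remanufacturing therefore sum to $b$.

Conversely, a subset summing to $b$ gives a plan of cost $n$. For the first pair, it conforms to the tree with $(uz)$ in the chosen periods, $(vx)$ in period $T$, and $(ux)$ elsewhere. For the second pair, use $(\bar uz)$ in the chosen periods, $(vx)$ in period 1, and $(\bar ux)$ elsewhere. Hence a search returns a plan of cost at most $n$ exactly when the subset exists. □

**COROLLARY 2:** Unless P = NP, exactly sixteen pattern sets containing $(vx)$ are maximal among those that can be searched in deterministic polynomial time. Each has eleven patterns and omits one member of each critical pair.

## 7. CONCLUDING REMARKS

For stationary nonnegative concave costs and zero starting and ending stocks, we have shown that the flow-pattern heuristic has ratio $\Theta(T)$. Under rETH, the best order attainable in polynomial time by a fixed library is $T/\log T$. The heuristic of [15] is thus within a logarithmic factor of the best in a class far wider than the one it was selected from.

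These are worst-case statements, and they are consistent with the good experimental results of [15]. The polynomial in Proposition 7 has high degree, so $\mathcal L^m$ serves to establish tightness and is not proposed for practical use. The lower bound uses cost coefficients that grow with $T$, and we have not determined the trade-off for a fixed cost vector. Nor does the bound cover methods that choose their candidate structures after seeing demands and returns. Proposition 6 shows that such methods can do much better on the very instances used here.
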